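# Transition to Linearity of Neural Networks on Directed Graphs with Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that transition to linearity extends to neural networks whose graphs contain cycles, and that it has a sharp boundary there. The width $m$ is the minimum in-degree. The graph may be any directed graph of polynomial size that satisfies a balance condition, for example any regular one. The boundary depends only on the mean-field gain $\chi$ of the activation function. If $\chi<1$, the Hessian has norm $\tilde O(R/\sqrt m)$ in a ball of radius $R$, simultaneously for all input sequences of all lengths over a given vocabulary. No contraction is assumed. If $\chi>1$, linearity holds up to sequence length $\log m/(2\log\chi)$ and breaks down at that length.

## 1 Introduction

A wide neural network is nearly a linear function of its weights in a ball around its random initialization. This *transition to linearity* [3] explains why the Neural Tangent Kernel (NTK) [2] stays constant in training. Zhu, Liu and Belkin [1] showed that it needs no layered design. It holds on any acyclic graph of fixed depth $L$ whose in-degrees are large and polynomially comparable, with Hessian norm $\tilde O(R^{L^2}/\sqrt m)$. They conjectured that it also holds for networks that are not feedforward.

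Cycles change the problem in two ways. Each weight is used many times, and the depth of the computation is the length of the input, which the architecture does not bound. The infinite-width NTK of fully connected recurrent networks is known at fixed length [5, 6]. The finite-width analysis of [7] needs width polynomial in the length. The bounds of [8], for diagonal recurrent matrices, become exponential in the length once the update stops being a contraction. The kernel analyses of equilibrium models in [9, 10] also rely on contraction.

Mean-field theory suggests that contraction is the wrong boundary. It predicts that random networks are stable throughout a larger *ordered phase* and chaotic beyond it [11, 12, 13]. We prove that this is the boundary for transition to linearity, on sparse and dense graphs alike. The conjecture of [1] holds uniformly in time in the ordered phase. In the chaotic phase it fails after a logarithmic number of steps, which we determine to leading order.

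The main difficulty is to bound long products $AD_tA\cdots D_sA$. Here $A$ is the weight matrix, and the diagonal matrices $D_t$ hold the slopes of the activations. Multiplying norms gives only the contraction condition. The recursion of [1] needs the incoming weights of a neuron to be independent of its inputs, and a cycle destroys this independence. We separate the part of $A$ that the trajectory has explored from the rest. The explored part is treated by an averaging property of the graph, and the rest by free probability.

**Summary of contributions.** In the ordered phase we bound the Hessian by $\tilde O(R/\sqrt m)$. One event covers all weights in the ball, all neurons and all input sequences, and the bound passes to equilibrium networks. In the chaotic phase we show that the linearization error at length $T$ is $\chi^Tm^{-1/2+o(1)}$ until it reaches order one. As an application, gradient descent converges on these graphs in the ordered phase, at a width independent of the sequence lengths.

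### 1.1 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\max}$ for the largest absolute entry of a matrix. The Hessian of $f$ in the weights is $H_f$, and $\mathsf B(\mathbf w_0,R)$ is a Euclidean ball. Asymptotics are in $m$, and $\tilde O$ hides powers of $\log m$.

## 2 Neural networks with directed graph architecture

### 2.1 Defining recurrent neural networks

**Graph structure.** Consider a directed graph on a set $\mathcal V$ of $N$ vertices. Cycles and loops are allowed. Let $\mathcal S_v$ be the set of in-neighbors of $v$, and let $m_v=|\mathcal S_v|$. The *width* is $m=\min_v m_v$. Define the stochastic matrix $P$ by $P_{vu}=1/m_v$ for $u\in\mathcal S_v$, and $P_{vu}=0$ otherwise.

**Inputs.** A *vocabulary* $\mathcal X$ is a finite set of unit vectors in $\mathbb R^d$, called letters. The dimension $d$ is arbitrary. A *word* is a sequence $x=(x_1,\dots,x_T)$ of letters.

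**Definition 2.1 (Recurrent neural network).** Each edge $u\to v$ carries a weight $W_{vu}$, and each vertex carries a row $U_v\in\mathbb R^d$ of input weights. Put $A_{vu}=W_{vu}/\sqrt{m_v}$ on edges and $A_{vu}=0$ elsewhere. The network computes

$$h^0=0,\qquad z^t=Ah^{t-1}+Ux_t,\qquad h^t=\sigma(z^t).$$

The function of neuron $v$ is $f_v(\mathbf w;x)=z_v^T$, where $\mathbf w=(W,U)$. We write $z(x)=z^T$ and $h(x)=h^T$. A *readout* is a neuron with no outgoing edge.

**Weight initialization.** The entries of $\mathbf w_0$ are independent $\mathcal N(0,1)$ variables. The graph and the vocabulary do not depend on them.

### 2.2 Unrolling the network in time

At $\mathbf w_0$, let $D_t=\operatorname{diag}\sigma'(z^t)$. The *response matrices* are

$$\Phi_{t,s}=AD_{t-1}A\cdots D_{s+1}A,\qquad 0\le s<t\le T+1.$$

There are $t-s$ factors $A$, and $\Phi_{t,s}=\partial z^t/\partial h^s$.

**Definition 2.2 (Stability).** A word is *$\rho$-stable* if, for all $s<t$,

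$$\|\Phi_{t,s}\|\le K\rho^{t-s},\qquad \|\Phi_{t,s}\|_{\max}\le K\rho^{t-s}/\sqrt m,$$

where $K$ is a power of $\log m$ that does not depend on the word.

## 3 Transition to linearity of recurrent neural networks

**Assumption 3.1.** There are constants $c_0,\kappa\ge1$ such that $N,|\mathcal X|\le m^{c_0}$ and every column sum of every power of $P$ is at most $\kappa$.

The balance condition on $P$ says that backward random walks, one from each neuron, never pile up in expectation. It holds for all regular graphs, all symmetric graphs with comparable degrees, and all graphs with $m=\Omega(N)$ (Appendix A). No expansion, symmetry or randomness of the graph is required.

For $G\sim\mathcal N(0,1)$, define

$$V(q)=1+\mathbb E\,\sigma(\sqrt q\,G)^2,\qquad \chi(q)=\mathbb E\,\sigma'(\sqrt q\,G)^2,\qquad q_1=1,\quad q_{t+1}=V(q_t).$$

**Assumption 3.2.** The function $\sigma\in C^2$ is not constant, and $|\sigma|,|\sigma'|,|\sigma''|\le B$ for some $B\ge1$. The sequence $q_t$ converges to a point $q_*$ with $|V'(q_*)|<1$.

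The *gain* is $\chi=\chi(q_*)$. The standard network $s^t=\tanh(gAs^{t-1}+\nu Ux_t)$ satisfies Assumption 3.2 for all $g,\nu>0$, after rescaling. On the complete graph, the contraction condition $g\|A\|<1$ amounts to $g<1/2$. In contrast, $\chi<1$ holds for every $g\le1$, and for arbitrarily large $g$ when $\nu\ge g^2$.

**Taylor expansion.** We measure the distance from linearity by

$$\mathcal R_v(x,R)=\sup_{\mathbf w\in\mathsf B(\mathbf w_0,R)}\big|f_v(\mathbf w;x)-f_v(\mathbf w_0;x)-\nabla f_v(\mathbf w_0;x)^\top(\mathbf w-\mathbf w_0)\big|.$$

**Theorem 3.3 (Ordered phase).** *Let Assumptions 3.1 and 3.2 hold, with $\chi<1$. With probability $1-\exp(-\Omega(\log^4m))$, simultaneously for all words $x$ of all lengths, all neurons $v$, and all $1\le R\le m^{1/5}$,*

$$\sup_{\mathbf w\in\mathsf B(\mathbf w_0,R)}\|H_{f_v}(\mathbf w;x)\|=\tilde O(R/\sqrt m),\qquad \sup_{\mathbf w\in\mathsf B(\mathbf w_0,R)}\|\nabla f_v(\mathbf w;x)\|=\tilde O(1).$$

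*The implied constants depend only on $\sigma$, $c_0$ and $\kappa$.*

The exponent of $m$ is optimal, since a readout at $T=2$ is a two-layer network.

**Corollary 3.4 (Transition to linearity).** *On the same event, $\mathcal R_v(x,R)=\tilde O(R^3/\sqrt m)$ for all $v$ and $x$. If one letter is repeated forever, then for every $\mathbf w$ in the ball, $z^t$ converges to an equilibrium. Each coordinate of the equilibrium has an $\tilde O(R/\sqrt m)$-Lipschitz gradient in $\mathbf w$.*

**Theorem 3.5 (Chaotic phase).** *Let Assumptions 3.1 and 3.2 hold, with $\chi>1$. Let $o$ be a readout with $m_o=O(m)$, and let $x$ be any word of length $T$. Fix $R,\alpha,\varepsilon>0$. The following hold with probability tending to one.*

*(a) If $T=(\alpha+o(1))\log m/\log\chi$ and $\alpha<1/2$, then*

$$m^{\alpha-1/2-\varepsilon}\le\mathcal R_o(x,R)\le m^{\alpha-1/2+\varepsilon}.$$

*The upper bound holds for all neurons and all words of this length at once.*

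*(b) If $\alpha\log m/\log\chi\le T\le\log^2m$ and $\alpha>1/2$, then $\mathcal R_o(x,R)\ge m^{\min(\alpha,1)-1/2-\varepsilon}$. In particular, $\mathcal R_o(x,R)\to\infty$.*

### 3.1 Proof sketch of Theorem 3.3

*Stability implies linearity.* Moving the weights by $R$ changes each $D_t$ by a diagonal matrix $E_t$ of Frobenius norm $\tilde O(R)$. Its spectral norm need not be small. However, the response matrices have small entries, so $E_t\Phi_{t,s}E_s$ is small. The perturbation series therefore converges when its factors are grouped in pairs (Appendix B).

*Short words are stable.* We condition on the trajectory row by row, following the Gaussian conditioning method of [14, 15]. See [16] for a related analysis of general variance profiles. On a sparse graph, every neuron sees its own covariance matrix. These matrices nearly agree, because $P\operatorname{diag}(\zeta)P$ is small for independent centered $\zeta_u$, even when $P$ has no spectral gap (Appendix C). The same fact controls the explored part of $A$. The unexplored part is controlled by the theorem of Bandeira, Boedihardjo and van Handel [17] (Appendix D).

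*All words are stable.* A cavity argument, in the spirit of [18], shows that deleting the first letter has an exponentially small effect on every neuron. Long words can then be covered by short ones. Forgetting and stability are proved together, by induction on the length (Appendix E).

## 4 Relation to optimization

Consider the square loss $\frac12\sum_{i\le n}(f_o(\mathbf w;x^{(i)})-y_i)^2$, where $o$ is a readout and $|y_i|\le1$. Let $J(\mathbf w)$ be the Jacobian of the $n$ outputs, so that $JJ^\top$ is the NTK matrix. A lower bound on its spectrum in a ball gives the PL\* condition of [4]. An ordered network forgets its distant past, so we ask that the words differ near their ends.

**Proposition 4.1.** *In the setting of Theorem 3.3, fix $n$, $k$ and $\delta>0$. Let $x^{(1)},\dots,x^{(n)}$ be words of arbitrary lengths greater than $k$, aligned at their right ends. Suppose that any two of them have, at one of the $k$ positions before the last, letters whose inner product has absolute value at most $1-\delta$. Then there is $\lambda=\lambda(n,k,\delta,\sigma)>0$ such that $J(\mathbf w_0)J(\mathbf w_0)^\top\succeq\lambda I$ with probability $1-\exp(-\Omega(\log^4m))$.*

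**Corollary 4.2.** *There is a constant $C$ such that, with the same probability, gradient descent with any step size $\eta\le\log^{-C}m$ stays within $\tilde O(1)$ of $\mathbf w_0$. Each step multiplies the loss by at most $(1-\eta\lambda/2)^2$.*

The proofs are in Appendix G. By Corollary 3.4, every iterate is within $\tilde O(m^{-1/2})$ of its linearization on every word, including words much longer than the training data.

## 5 Discussion and future directions

For the graphs considered here, the minimum in-degree sets the rate of transition to linearity, and the gain decides whether that rate is uniform in time.

Several cases remain open. We do not treat the critical value $\chi=1$, or unbounded activations such as ReLU. The balance condition has no counterpart in [1], and we do not know whether it is necessary. Finally, Theorem 3.5 concerns balls of fixed radius. Gradients are large in the chaotic phase, so training may use a much smaller ball, and the theorem does not imply that training fails.

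# Appendix

**Conventions.** Throughout, $m$ is large and $\Lambda=\log m$. The letters $c,C$ denote positive constants, and $K$ denotes a bound of the form $\Lambda^C$. All three may change from line to line. They, and all $o(1)$ terms, are uniform over graphs, words and lengths.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $\exp(-c\Lambda^4)$. There are $\exp(O(\Lambda^3))$ words of length at most $\Lambda^2$. We take union bounds over these words, and over their neurons and times, without further comment.

**Local norms.** Put $\langle y,y'\rangle_v=\sum_uP_{vu}y_uy'_u$. Then

$$\|y\|_v\le\min(\|y\|_\infty,\|y\|/\sqrt m),\qquad \sum_v\|y\|_v^2\le\kappa\|y\|^2,\qquad \|P^k\|_{p\to p}\le\kappa\quad(1\le p\le\infty).$$

**Secants.** The *secant matrix* of $y,y'$ is $\operatorname{diag}\int_0^1\sigma'(y'+s(y-y'))\,ds$. It maps $y-y'$ to $\sigma(y)-\sigma(y')$. Its entries are bounded by $B$ and are $B$-Lipschitz in each argument.

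**Rates and lengths.** Put $\chi_t=\chi(q_t)$ and $\rho_*=\max(\sqrt\chi,|V'(q_*)|)$. A length $T$ is *admissible* if $T\le\Lambda^{1/4}$, or if $\chi>1$ and $T\le\Lambda^2$.

General tools are collected in Appendix H, which depends on no other appendix.

## A Examples

**Graphs.** If $m\ge N/\kappa$, the balance condition holds because the entries of $P^k$, $k\ge1$, are at most $1/m$.

Suppose instead that each vertex has equal in-degree and out-degree, lying in $[m,\kappa m]$. Then the row vector $(m_v)$ is invariant under $P$, so $\sum_v(P^k)_{vu}\le m_u/m\le\kappa$. This covers regular graphs and symmetric graphs with comparable degrees. Attaching a readout increases $\kappa$ by at most one.

**Activations.** The tanh network corresponds to $\sigma(z)=(g/\nu)\tanh(\nu z)$. Since $0\le z\sigma(z)\sigma'(z)\le\sigma(z)^2$, we have $0\le V'(q)<V(q)/q$. Hence $q_t$ increases to a fixed point, at which $0\le V'<1$.

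Here $\chi=g^2\,\mathbb E\operatorname{sech}^4(\nu\sqrt{q_*}G)$. Bounding the integrand, or the Gaussian density, gives $\chi<\min(g^2,g^2/\nu)$. Since $\nu^2q_*\le\nu^2+g^2$, we also have $\chi\to\infty$ as $g\to\infty$ with $\nu$ fixed. So both phases occur.

## B Proof of Theorem 3.3 and Corollary 3.4

When $\chi<1$, fix $\rho_*<\rho_1<\rho_2<\rho_3<\rho_4<1$. Let $x^-$ be the word $x$ without its first letter. The following lemma is proved in Appendix E.

**Lemma B.1.** *If $\chi<1$, then w.o.p. all words are $\rho_2$-stable, and all words of length $n\ge2$ satisfy $\|z(x)-z(x^-)\|_\infty\le K\rho_4^n$.*

The rest of this appendix is deterministic.

**Lemma B.2.** *Fix $\varepsilon>0$ and $\rho'>\rho$ with $\rho'\ne1$, and put $\bar\rho=\max(1,\rho')$. Let $x$ be a $\rho$-stable word of length $T$. For diagonal matrices $E_t$, let $\Phi'$ be the response matrices with $D_t$ replaced by $D_t+E_t$.*

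*(a) If $\|E_t\|\le2B$ and $\|E_t\|_F\le r$, where $1\le r\le m^{1/4-\varepsilon}$, then*

$$\|\Phi'_{t,s}\|\le K\rho'^{\,t-s},\qquad\|\Phi'_{t,s}\|_{\max}\le Kr\rho'^{\,t-s}/\sqrt m.$$

*(b) Let $y^t=A\sigma(y^{t-1})+Ux_t+\phi^t$, where $\sigma(y^0)$ is read as $0$. If $\|\phi^t\|\le r$ and $r\bar\rho^T\le m^{1/4-\varepsilon}$, then $\|y^t-z^t\|\le Kr\bar\rho^t$.*

*(c) For any diagonal sequence $D_t$ whose response matrices satisfy $\|\Phi_{t,s}\|\le M\rho^{t-s}$,*

$$\|\Phi'_{t,s}-\Phi_{t,s}\|\le M\rho^{t-s}\Big(\prod_{s<j<t}(1+M\|E_j\|)-1\Big).$$

*If $M\le K$ and $\|E_j\|\le K\theta^j$ for a constant $\theta<1$, the product is $m^{o(1)}$.*

*Proof.* View $\Phi$ as a strictly lower triangular block matrix and $E$ as a block diagonal one. Then

$$\Phi'=\Phi+\Phi E\Phi'=\Phi\sum_{j\ge0}(E\Phi)^j.$$

Bounding each term gives (c). In its last statement the product is at most $\exp(C\log^2K)$.

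For (a), use the submultiplicative norm $|Y|_{\rho'}=\sum_{k\ge0}\rho'^{-k}\max_s\|Y_{s+k,s}\|$. We have $|\Phi|_{\rho'}\le K$. Since $\|E_t\Phi_{t,s}E_s\|_F\le r^2\|\Phi_{t,s}\|_{\max}$, we also have

$$|(E\Phi)^2|_{\rho'}\le Kr^2/\sqrt m\le1/2.$$

Thus $|\Phi'|_{\rho'}\le2|\Phi|_{\rho'}(1+|E\Phi|_{\rho'})\le K$. The entrywise bound follows from

$$\|\Phi_{t,j}E_j\Phi'_{j,s}\|_{\max}\le\|\Phi_{t,j}\|_{\max}\|E_j\|_F\|\Phi'_{j,s}\|.$$

For (b), put $\Delta^t=y^t-z^t$. Then $\Delta^t=A\tilde D_{t-1}\Delta^{t-1}+\phi^t$, where the secant matrices satisfy $\|\tilde D_j-D_j\|_F\le B\|\Delta^j\|$. Suppose the claim holds before time $t$. Then (a), with $\varepsilon/2$, applies to these secants, and summing the responses to $\phi^1,\dots,\phi^t$ gives the claim at time $t$. The factor $K$ does not grow, because the spectral bound in (a) does not depend on the Frobenius norms. ∎

*Proof of Theorem 3.3.* Take $\mathbf w$ in the ball, with matrices $A'=A+\Delta A$ and $U+\Delta U$. Cauchy–Schwarz in each row gives

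$$\|\Delta A\|\le R/\sqrt m,\qquad\|\Delta A\,y\|\le R\|y\|_\infty.\tag{1}$$

So the trajectory at $\mathbf w$ has the form in Lemma B.2(b), with $r=2BR$. Its slopes $D'_t$ therefore satisfy $\|D'_t-D_t\|_F\le KR$. Part (a), with $\rho'=\rho_3$, bounds the response matrices $\Phi'$ built from $A$ and $D'$.

Let $\Phi''$ be built from $A'$ and $D'$. Let $\Delta\mathsf A$ be the block matrix with $\Delta A$ on its first subdiagonal. Telescoping gives

$$\Phi''-\Phi'=(I+\Phi'D')\,\Delta\mathsf A\,(I+D'\Phi'').\tag{2}$$

By (1), $|\Phi''-\Phi'|_{\rho_3}\le KR/\sqrt m$. Hence

$$\|\Phi''_{t,s}\|\le K\rho_3^{t-s},\qquad\|\Phi''_{t,s}\|_{\max}\le KR\rho_3^{t-s}/\sqrt m.$$

Now differentiate at $\mathbf w$ along a unit direction. With all states evaluated at $\mathbf w$, and products of vectors taken entrywise,

$$\dot z^{t+1}=A'D'_t\dot z^t+\dot Ah^t+\dot Ux_{t+1},$$

$$\ddot z^{t+1}=A'D'_t\ddot z^t+A'\big[\sigma''(z^t)(\dot z^t)^2\big]+2\dot AD'_t\dot z^t.$$

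The first equation and (1) give $\|\dot z^t\|\le K$. In the second, the bracket has $\ell^1$ norm at most $K$, and the last term has Euclidean norm at most $K/\sqrt m$. Therefore

$$\|\ddot z^T\|_\infty\le K\sum_s\|\Phi''_{T,s}\|_{\max}+\frac K{\sqrt m}\Big(1+\sum_s\|\Phi''_{T,s}\|\Big)\le\frac{KR}{\sqrt m}.$$

This bounds the quadratic form of every $H_{f_v}$. ∎

*Proof of Corollary 3.4.* The first claim is Taylor's theorem.

For a repeated letter, $z^{t+1}-z^t=A'\tilde D_t(z^t-z^{t-1})$ at $\mathbf w$, where $\tilde D_t$ is a secant matrix. It is within $KR$ in Frobenius norm of the corresponding secant at $\mathbf w_0$. By Lemma B.1, that secant is within $K\rho_4^t$ of $D_t$ in spectral norm. Lemma B.2(a), then B.2(c), then (2) bound the resulting products by $m^{o(1)}\rho_4^{t-s}$. So $z^t$ converges. The gradients are uniformly bounded and uniformly Lipschitz, and the Arzelà–Ascoli theorem passes these bounds to the limit. ∎

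## C Gaussian approximation of the trajectory

Fix a word of length $T$. Let $\omega=(\xi,g)$, where $\xi\sim\mathcal N(0,(\langle x_s,x_t\rangle)_{s,t})$ and $g\sim\mathcal N(0,I_T)$ are independent. For a positive definite $T\times T$ matrix $\Gamma'$ with Cholesky factor $L'$, put

$$Z_t(\Gamma';\omega)=\xi_t+(L'g)_{t-1},\qquad F(\Gamma';\omega)=\sigma(Z)\sigma(Z)^\top.$$

Entries with index $0$ are zero. The leading $t\times t$ block of $F$ depends only on the leading $(t-1)\times(t-1)$ block of $\Gamma'$. So the equation $\Gamma=\mathbb EF(\Gamma;\omega)$ defines $\Gamma$ block by block. The first step of the next proof shows that each block is positive definite.

Let $L$ be the Cholesky factor of $\Gamma$, and write $Z=Z(\Gamma;\omega)$. Then $\operatorname{Var}Z_t=q_t\in[1,1+B^2]$. Let $\mathcal L$ be the derivative of $\mathbb EF$ at $\Gamma$. Gaussian integration by parts gives

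$$(\mathcal L\delta)_{st}=\mathbb E[\sigma'(Z_s)\sigma'(Z_t)]\,\delta_{s-1,t-1}+\tfrac12\mathbb E[\sigma''(Z_s)\sigma(Z_t)]\,\delta_{s-1,s-1}+\tfrac12\mathbb E[\sigma(Z_s)\sigma''(Z_t)]\,\delta_{t-1,t-1}.\tag{3}$$

For $s=t$ this equals $V'(q_t)\delta_{t-1,t-1}$. We use the norm $|\delta|=\|\delta\|_{\max}$. For admissible $T$, passing to another standard norm costs a power of $T$, which is $m^{o(1)}$.

**Lemma C.1.** *For admissible $T$, both $\|\Gamma^{-1}\|$ and $\sum_k\|\mathcal L^k\|$ are at most $m^{o(1)}$.*

*Proof.* *Short lengths.* The number $\tau_t=L_{tt}$ is the $L^2$ distance from $\sigma(Z_t)$ to the span of the earlier $\sigma(Z_s)$. Write $Z_{t+1}=Z'+\tau_tg_t$, where $g_t$ is independent of $Z',Z_1,\dots,Z_t$. Projecting onto $g_t$, conditionally on the other variables, gives

$$\tau_{t+1}^2\ge\tau_t^2\,\mathbb E\big[(\mathbb E_{g_t}\sigma'(Z'+\tau_tg_t))^2\big]\ge c\tau_t^2.$$

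The expectation is positive because Gaussian convolution is injective. It is bounded below because $(\operatorname{Var}Z',\tau_t)$ ranges over a compact set with $\operatorname{Var}Z'\ge1$.

Thus $\det\Gamma\ge e^{-CT^2}$. Since $\|\Gamma\|\le B^2T$, we get $\|\Gamma^{-1}\|\le e^{CT^2}$. Also $\|\mathcal L\|\le2B^2$, and $\mathcal L^k=0$ for $k\ge T$. This settles the case $T\le\Lambda^{1/4}$.

*Chaotic phase.* Let $a_k(q)$ be the coefficients of $\sigma(\sqrt q\,\cdot)$ in the orthonormal Hermite basis. Put

$$p_q(r)=\Big(1+\sum_ka_k(q)^2r^k\Big)\Big/V(q).$$

This function is increasing and convex on $[0,1]$, and $p_q(1)=1$. Let $r_{st}$ be the correlation of $Z_s$ and $Z_t$. Cauchy–Schwarz gives

$$|r_{s+1,t+1}|\le\max\big(p_{q_s}(|r_{st}|),\,p_{q_t}(|r_{st}|)\big).$$

For $t>1$ we have $|r_{1t}|\le q_t^{-1/2}\le1-c$. By compactness in $q$, it follows that $\sup_{t>s}|r_{st}|<1$ for each fixed $s$, uniformly in the word.

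Since $p'_{q_*}(1)=\chi>1$ and $p_{q_*}(0)>0$, the strictly convex function $p_{q_*}(r)-r$ has a negative interior minimum. Choose $r_0$ slightly to the left of the minimizer. Then $p_{q_*}(r_0)<r_0$ and $p'_{q_*}(r_0)<1$. For large $s$, the map $p_{q_s}$ preserves $[0,r_0]$. By convexity, it multiplies the distance to $1$ by at least $1+c$ on $[r_0,1]$.

Hence all off-diagonal correlations are at most $1-c$ in absolute value, and $|r_{st}|\le r_0$ for $t>s\ge C$. Lemma H.3 gives $\|\Gamma^{-1}\|\le\exp(C\log^6(2T))=m^{o(1)}$.

For $t>s\ge C$, we also have

$$|\mathbb E\sigma'(Z_s)\sigma'(Z_t)|\le(q_sq_t)^{-1/2}\sum_kk|a_k(q_s)a_k(q_t)|r_0^{k-1}.$$

As $s\to\infty$, the right side tends to $p'_{q_*}(r_0)<1$. Likewise $|V'(q_t)|\to|V'(q_*)|<1$. When (3) is iterated, each term moves to the diagonal at most once and then stays there. So $\|\mathcal L^k\|\le C(k+1)\theta^k$ for some $\theta<1$. ∎

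Apply Lemma H.1 to the queries $h^1,\dots,h^T$, with $U$ known at the start. It provides bases $e^{v,t}$ and Gaussian vectors $g_v$. The pairs $\omega_v=((U_vx_t)_t,g_v)$ are independent copies of $\omega$. Put

$$\Gamma^v_{st}=\langle h^s,h^t\rangle_v,\qquad\bar z_v=Z(\Gamma;\omega_v),\qquad\bar e_v=L^{-1}\sigma(\bar z_v).$$

**Lemma C.2.** *For admissible $T$, w.o.p. $\max_v|\Gamma^v-\Gamma|\le m^{-1/3}$. Moreover, for all $v$, all $t$ and all $u\in\mathcal S_v$,*

$$|z_v^t-\bar z_v^t|+|e_u^{v,t}-\bar e_{u,t}|\le m^{-1/3+o(1)}.$$

*Proof.* The Gram–Schmidt coefficients are the Cholesky factor of $\Gamma^v$. So, as long as the preceding blocks are positive definite, we have the exact equations

$$z_v=Z(\Gamma^v;\omega_v),\qquad\Gamma^v=\sum_uP_{vu}F(\Gamma^u;\omega_u).$$

The Cholesky map has differential $dL=L\,\operatorname{low}(L^{-1}\,d\Gamma\,L^{-\top})$, where $\operatorname{low}$ keeps the lower triangle and halves the diagonal. By Lemma C.1, its first two derivatives are at most $m^{o(1)}$ within distance $m^{-1/3}$ of $\Gamma$. Since $\|g_u\|\le K$ w.o.p., the same holds for $F(\cdot;\omega_u)$.

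Define

$$\delta_u=\Gamma^u-\Gamma,\qquad\psi_u=F(\Gamma;\omega_u)-\Gamma,\qquad\zeta_u=DF(\Gamma;\omega_u)-\mathcal L.$$

The pairs $(\psi_u,\zeta_u)$ are independent and centered, and their entries have sub-Gaussian norm at most $m^{o(1)}$. Let $\zeta$ act vertex by vertex, and take $p=12c_0$. Lemma H.2, applied entrywise, gives

$$\|P\psi\|_p\le N^{1/p}m^{-1/2+o(1)},\qquad\|P\zeta P\|_{p\to p}\le m^{-1/p+o(1)}.$$

Assume the first claim for the leading blocks of size $t-1$, and restrict everything to blocks of size $t$. Put $y_u=F(\Gamma^u;\omega_u)-F(\Gamma;\omega_u)$. Then $y_u=(\mathcal L+\zeta_u)\delta_u+r_u$, where

$$|y_u|\le m^{o(1)}|\delta_u|,\qquad|r_u|\le m^{-1/3+o(1)}|\delta_u|.$$

We have $\delta=P\psi+Py$. Substituting this identity once more into the term $\zeta\delta$ gives

$$(I-P\otimes\mathcal L)\delta=P\psi+P\zeta P\psi+P\zeta Py+Pr.$$

The inverse of the operator on the left is $\sum_kP^k\otimes\mathcal L^k$, which has $\ell^p$ operator norm at most $m^{o(1)}$. Since $N^{1/p}\le m^{1/12}$,

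$$\|\delta\|_p\le m^{-5/12+o(1)}+m^{-1/p+o(1)}\|\delta\|_p.$$

Hence $\|\delta\|_\infty\le m^{-1/3}$, which completes the induction. The remaining claims follow from the derivative bounds and Lemma C.1. ∎

## D Stability at admissible lengths

**Lemma D.1.** *Fix $\rho>\rho_*$. W.o.p., every word of admissible length is $\rho$-stable.*

*Proof.* Write $A=\hat A+\tilde A$ as in Lemma H.1, and put $\bar A_{vu}=P_{vu}\,g_v^\top\bar e_u$. Lemma C.2 gives

$$|\hat A_{vu}-\bar A_{vu}|\le m^{-1/3+o(1)}P_{vu},\qquad|\bar A_{vu}|\le m^{o(1)}P_{vu}.\tag{4}$$

We work on $\mathbb R^{\mathcal V}\otimes\mathbb R^{T+1}$. The second factor is time, with standard basis $\epsilon_t$, and matrices indexed by $\mathcal V$ act on the first factor. Let $\bar D_t=\operatorname{diag}\sigma'(\bar z^t)$ and

$$Q=\bigoplus_uQ_u,\qquad Q_u=\rho^{-1}\sum_{t\le T}\sigma'(\bar z_u^t)\,\epsilon_{t+1}\epsilon_t^\top.$$

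The $(t,s)$ time block of $(I-AQ)^{-1}$ is $\rho^{s-t}A\bar D_{t-1}\cdots A\bar D_s$. We will bound this inverse by $K$.

**Step 1: the mean response.** Put $\bar e=L^{-1}\sigma(Z)$, whose coordinates are orthonormal in $L^2$. Let $M_t=\mathbb E[\bar e\,\sigma'(Z_t)g^\top]$.

For $y\in\mathbb R^T$, put $Y=g^\top y$ and $b=\mathbb E[YZ_t]=(Ly)_{t-1}$. Then $|b|\le B\|y\|$, and $Y-bZ_t/q_t$ is independent of $Z_t$. Bessel's inequality and integration by parts give

$$\|M_ty\|\le\|\sigma'(Z_t)Y\|_{L^2}\le\sqrt{\chi_t}\,\|y\|+B|b|,$$

$$(LM_ty)_t=\mathbb E[\sigma(Z_t)\sigma'(Z_t)Y]=V'(q_t)\,b.$$

The second quantity is the value of $b$ at the next step. Iterating this triangular system gives $\|M_t\cdots M_s\|\le C\rho_0^{t-s}$ for any fixed $\rho_0\in(\rho_*,\rho)$.

**Step 2: the explored part.** Define maps $\mathbb R^{\mathcal V}\to\mathbb R^{\mathcal V}\otimes\mathbb R^T$ by $(\iota_ey)_u=y_u\bar e_u$ and $(\iota_gy)_u=y_ug_u$. Then $\bar A=\iota_g^\top P\iota_e$ and $\|\iota_g\|\le K$. Bessel's inequality for the bases $e^{v,t}$, together with Lemma C.2, gives $\|(P\iota_ey)_v\|\le2\|y\|_v$. So $\|P\iota_e\|\le2\sqrt\kappa$. We have

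$$\mathcal G:=(I-\bar AQ)^{-1}=I+\iota_g^\top(I-P\mathcal M)^{-1}P\iota_eQ,\qquad\mathcal M=\bigoplus_u\bar e_ug_u^\top\otimes Q_u.$$

Split $\mathcal M=I\otimes M+\zeta$, where $M=\rho^{-1}\sum_tM_t\otimes\epsilon_{t+1}\epsilon_t^\top$ is the common mean of the blocks. By Step 1, the operator $\mathcal H=\sum_kP^k\otimes M^k$ has norm at most $C$. It commutes with $P$.

We have $\|\zeta\|\le m^{o(1)}$, and Lemma H.2 gives $\|P\zeta P\|\le m^{-1/2+o(1)}$. Therefore both $\mathcal HP\zeta\mathcal HP$ and $(\mathcal HP\zeta)^2$ have norm at most $m^{-1/2+o(1)}$. It follows that

$$(I-P\mathcal M)^{-1}P=\sum_{j\ge0}(\mathcal HP\zeta)^j\mathcal HP=\mathcal HP+O(m^{-1/2+o(1)}).$$

Thus $\|\mathcal G\|\le K$.

By (4), every row and column of $\bar A$ has norm at most $m^{-1/2+o(1)}$. Since $\mathcal G-I=\bar AQ\mathcal G=\mathcal G\bar AQ$, the same bound holds for the block row and the block column of $\mathcal G-I$ at each vertex. So, for every matrix $Y$,

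$$(\mathcal GY\mathcal G^\top)_{uu}=Y_{uu}+o(\|Y\|),\qquad(\mathcal G^\top Y\mathcal G)_{uu}=Y_{uu}+o(\|Y\|).\tag{5}$$

**Step 3: the unexplored part.** Condition on $U$ and the $g_v$, and put $X=\mathcal G\tilde AQ$. Then $I-(\bar A+\tilde A)Q=\mathcal G^{-1}(I-X)$. We check the three hypotheses of Lemma H.4.

First, the entries of $\tilde A$ have covariance at most $I/m$. Hence

$$\operatorname{Var}\operatorname{tr}(XY)\le(T+1)\|QY\mathcal G\|_F^2/m\le K\|Y\|_F^2/m.$$

Second, let $Y$ be an $N\times N$ matrix. Row $v$ of $\mathbb E\tilde AY\tilde A$ is $(\Pi_vY_{\cdot v})^\top/m_v$. It is supported on $\mathcal S_v$, so its inner product with a vector $y$ has absolute value at most $\|Y\|\|y\|_v/\sqrt m$. Thus $\|\mathbb E\tilde AY\tilde A\|\le\|Y\|\sqrt{\kappa/m}$. Applying this to each time block of $Q\mathcal G$ gives $\|\mathbb EX^2\|\le K/\sqrt m$.

Third, define the positive maps

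$$\Theta_0(Y)=\bigoplus_v\sum_uP_{vu}Q_uY_{uu}Q_u^\top,\qquad\Theta'_0(Y)=\bigoplus_u\sum_vP_{vu}Q_u^\top Y_{vv}Q_u.$$

Adding an independent centered Gaussian matrix to $\tilde A$ produces a copy of $A$. So, for $Y\succeq0$,

$$\Psi(Y):=\mathbb EXYX^\top\preceq\mathcal G\Theta_0(Y)\mathcal G^\top,\qquad\Psi'(Y):=\mathbb EX^\top YX\preceq\Theta'_0(\mathcal G^\top Y\mathcal G).$$

The matrices $\Theta_0^k(I)$ and $\Theta_0'^{\,k}(I)$ are diagonal. Their nonzero entries are entries of the vectors

$$\rho^{-2k}P\bar D_{t+k-1}^2\cdots P\bar D_t^2\mathbf 1\qquad\text{and}\qquad\rho^{-2k}\bar D_t^2P^\top\cdots\bar D_{t+k-1}^2P^\top\mathbf 1.$$

Fix $k$. Working from the right, replace each $\bar D_j^2$ that has $P$ or $P^\top$ on its left by $\chi_j$. At each stage it acts on a bounded deterministic vector, so Lemma H.2 bounds the error by $o(1)$ in $\ell^\infty$. The entries are therefore at most $C\kappa(\rho_0/\rho)^{2k}+o(1)$. This is below $1/4$ for a suitable constant $k=k_0$.

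By (5), the positive maps $\Theta(Y)=\Theta_0(\mathcal GY\mathcal G^\top)$ and $\Theta'(Y)=\Theta'_0(\mathcal G^\top Y\mathcal G)$ are within $o(1)$ of the bounded maps $\Theta_0$ and $\Theta'_0$. So their $k_0$-th powers send $I$ below $I/2$. Finally,

$$\Psi^k(I)\preceq\mathcal G\,\Theta^{k-1}(\Theta_0(I))\,\mathcal G^\top,\qquad\Psi'^{\,k}(I)\preceq\Theta'^{\,k}(I).$$

Both have norm at most $K2^{-k/k_0}$. Lemma H.4 now gives $\|(I-(\bar A+\tilde A)Q)^{-1}\|\le K$ w.o.p.

**Step 4: conclusion.** Replace $\bar A$ by $\hat A$ and $\bar D_t$ by $D_t$. By (4), Lemma C.2 and $\|A\|\le K$, this changes the operator being inverted by at most $m^{-1/3+o(1)}$. Its inverse still has norm at most $K$. Reading off the time blocks gives $\|\Phi_{t,s}\|\le K\rho^{t-s}$.

For the entries, take any word of length at most $\Lambda^2$ and a coordinate vector $y$. After querying the trajectory, query $y$, $D_{s+1}\Phi_{s+1,s}y$, and so on. With $\Phi_{s,s}=I$, Lemma H.1(c) gives w.o.p.

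$$\|\Phi_{t,s}\|_{\max}\le K\|\Phi_{t-1,s}\|/\sqrt m.\tag{6}$$

This proves the entrywise bound. ∎

## E Proof of Lemma B.1

Let $(\mathrm F_n)$ be the statement that

$$\|z(x)-z(x^-)\|_\infty\le K_0\rho_4^j\quad\text{for all words }x\text{ of length }2\le j\le n.$$

The polylogarithmic factor $K_0$ is chosen in Step 2. All probabilistic estimates below concern words of length at most $\Lambda^2$. We work on their intersection, where the induction is deterministic.

**Step 1: $(\mathrm F_n)$ implies that all words of length at most $n$ are $\rho_2$-stable, with $K$ independent of $n$.**

By telescoping, keeping only the last $i$ letters of such a word changes its final state by at most $CK_0\rho_4^i$ in $\ell^\infty$.

Let $\ell=\lfloor\Lambda^{1/4}/2\rfloor$, and suppose $t-s\le\ell$. Keep only the letters at positions $s-\ell+1,\dots,t-1$ that exist. This subword has admissible length. Each $D_j$ in $\Phi_{t,s}$ changes by at most $CK_0\rho_4^\ell$, which is smaller than any negative power of $\Lambda$. Lemmas D.1 and B.2(c) give $\|\Phi_{t,s}\|\le K\rho_1^{t-s}$.

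Fix $\tilde\rho\in(\rho_1,\rho_2)$. We have $BK\rho_1^\ell\le\tilde\rho^{\,\ell}$. The identity $\Phi_{t,s}=\Phi_{t,j}D_j\Phi_{j,s}$ then gives $\|\Phi_{t,s}\|\le K\tilde\rho^{\,t-s}$ for all $s<t$.

Let $\ell'=\lfloor\Lambda^2/2\rfloor$. If $t-s>\ell'$, the entrywise bound follows from $(\tilde\rho/\rho_2)^{\ell'}\le m^{-1/2}$. Otherwise, truncate as above with $\ell'$ in place of $\ell$, and apply (6) to the subword. By Lemma B.2(c), truncation changes $\Phi_{t,s}$ by at most $\tilde\rho^{\,t-s}/m$.

**Step 2: $(\mathrm F_n)$ for $n\le\Lambda^2$.**

With maxima over all neurons and all words of length $n$, define

$$s_n=\max\|h(x)-h(x^-)\|_v,\qquad b_n=\max\big|\|h(x)\|_v^2-\|h(x^-)\|_v^2\big|.$$

The empty word has $h=0$. Both sequences are bounded by a constant. Choose an open interval around $q_*$ on which $\sqrt{\chi(q)}$ and $|V'(q)|$ are at most $\rho_1$. Choose a constant $n_0\ge3$ such that $q_j$ lies in a fixed compact part of this interval for all $j\ge n_0-1$. We will prove, for $n_0\le n\le\Lambda^2$,

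$$b_n\le\rho_1b_{n-1}+\rho_4^n,\qquad s_n\le\rho_1s_{n-1}+Bb_{n-1}+\rho_4^n.\tag{7}$$

Suppose (7) holds before $n$. Then $s_j\le C_0\rho_4^j$ for $j<n$, where $C_0$ depends only on $n_0,B,\rho_1,\rho_4$. Lemma H.1(c) gives $\|z(x)-z(x^-)\|_\infty\le Ks_{j-1}$ at length $j$. This fixes $K_0$ and proves $(\mathrm F_n)$. By Step 1, all words of length at most $n$ are stable.

*The cavity system.* Fix $x$ of length $n$ and a neuron $v$. Let $z,h$ be the trajectory of $x$. Let $z',h'$ be that of $x^-$, indexed by the same times, with $h'^1=0$. Put $d^t=z^t-z'^t$ and $\eta^t=h^t-h'^t$.

Choose a uniformly random set $S\subset\mathcal S_v$ of size $\lceil m^{1/4}\rceil$, independently of the weights. Run both words again with the activations on $S$ set to zero, and mark these trajectories with a check. Silencing $S$ is a forcing of norm at most $Km^{1/8}$. So Lemma B.2(b) gives

$$\|\check z^t-z^t\|+\|\check z'^t-z'^t\|\le Km^{1/8}.$$

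For $t\ge2$ we have $\eta^t=\tilde D_tA\eta^{t-1}$ and $\check\eta^t=\check D_tA\check\eta^{t-1}$. Here $\tilde D_t$ and $\check D_t$ are secant matrices, the second set to zero on $S$. They satisfy

$$\|\check D_t-\tilde D_t\|_F\le Km^{1/8},\qquad\|\tilde D_t-D_t\|\le K\rho_4^t.$$

By Lemma B.2(a) and then (c), the response matrices of $\check D$ have norm at most $m^{o(1)}\rho_3^{t-s}$. Moreover $\|\check\eta^1-\eta^1\|\le Km^{1/8}$, and

$$\check\eta^t-\eta^t=\check D_tA(\check\eta^{t-1}-\eta^{t-1})+(\check D_t-\tilde D_t)d^t.$$

By $(\mathrm F_n)$, the last term has norm at most $Km^{1/8}\rho_4^t$. Therefore $\|\check\eta^t-\eta^t\|\le m^{1/8+o(1)}\rho_4^t$.

Pass to local norms, and apply Lemma H.1(c) to the four trajectories together. With $\varepsilon=m^{-3/8+o(1)}$, we get for all $u$

$$\|\check h^{n-1}-h^{n-1}\|_u+|\check z_u^n-z_u^n|\le\varepsilon,\qquad\|\check\eta^{n-1}-\eta^{n-1}\|_u+|\check d_u^n-d_u^n|\le\varepsilon\rho_4^n.\tag{8}$$

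The first bound also holds for the primed trajectory.

*Local averages.* Condition on $S$ and on all rows of $W$ and $U$ outside $S$. This determines $\check h$ and $\check h'$. The pairs $(\check z_u^n,\check z_u'^n)$, $u\in S$, are then independent centered Gaussian vectors. Their variances are $1+\|\check h^{n-1}\|_u^2$ and $1+\|\check h'^{n-1}\|_u^2$, and their difference has variance $\|\check\eta^{n-1}\|_u^2$. Write $\mathbb E_S$ for this conditional expectation.

Let $\varphi_1(a,a')=\sigma(a)^2-\sigma(a')^2$ and $\varphi_2(a,a')=(\sigma(a)-\sigma(a'))^2$. Each $\varphi_i$ is $(a-a')^i$ times a bounded Lipschitz function. We claim that

$$\sum_uP_{vu}\varphi_i(z_u^n,z_u'^n)=\frac1{|S|}\sum_{u\in S}\mathbb E_S\,\varphi_i(\check z_u^n,\check z_u'^n)+O(m^{-1/9}\rho_4^{in}).\tag{9}$$

There are three errors.

1. Replace the average over $\mathcal S_v$ by the average over $S$. Hoeffding's inequality for sampling without replacement bounds the error by $K\|d^n\|_\infty^i/\sqrt{|S|}$.
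2. Replace the true states by the cavity states. By (8), the error is at most $K\varepsilon\rho_4^{in}$.
3. Replace each term by its conditional mean. Bernstein's inequality bounds the error by $K\max_u\|\check\eta^{n-1}\|_u^i/\sqrt{|S|}$.

The first and third bounds hold w.o.p. without any induction hypothesis. Under that hypothesis and (8), both are at most $Km^{-1/8}\rho_4^{in}$. This proves (9).

*Closing the recursion.* The two variances above are within $o(1)$ of $q_n$ and $q_{n-1}$. For admissible lengths this follows from Lemma C.2 and (8). For longer words, first truncate using $(\mathrm F_n)$, and use $q_j\to q_*$. So both variances lie in the chosen interval. Their difference is $\langle\check\eta^{n-1},\check h^{n-1}+\check h'^{n-1}\rangle_u$. By (8), it has absolute value at most $b_{n-1}+o(\rho_4^n)$.

Now let $(Y,Y')$ be any centered Gaussian pair with variances $q,q'$ in that interval. Then

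$$|\mathbb E\varphi_1(Y,Y')|=|V(q)-V(q')|\le\rho_1|q-q'|.$$

If $q=q'$ and the correlation is $r$, the inequality $1-r^k\le k(1-r)$ gives

$$\mathbb E\varphi_2(Y,Y')=2\sum_ka_k(q)^2(1-r^k)\le\chi(q)\,\mathbb E(Y-Y')^2.$$

In general, rescaling $Y'$ to variance $q$ moves it by at most $|q-q'|/2$ in $L^2$. Hence

$$(\mathbb E\varphi_2(Y,Y'))^{1/2}\le\rho_1\|Y-Y'\|_{L^2}+B|q-q'|.$$

Inserting these bounds and (8) into (9) proves (7). The conclusion does not involve $S$, so it holds w.o.p. over the weights alone.

**Step 3: $(\mathrm F_n)$ for $n>\Lambda^2$.**

Assume $(\mathrm F_{n-1})$. For $2\le t<n$, Taylor's theorem gives $d^{t+1}=AD_td^t+Ar^t$, with $\|r^t\|_\infty\le BK_0^2\rho_4^{2t}$. Also $d^2=Ah^1$. By Step 1, applied to the first $n-1$ letters,

$$\|d^n\|=\Big\|\Phi_{n,1}h^1+\sum_{t=2}^{n-1}\Phi_{n,t}r^t\Big\|\le K\sqrt N\,n\max(\rho_2,\rho_4^2)^n\le\rho_4^n.$$

The last inequality uses $n>\Lambda^2$ and $N\le m^{c_0}$. This proves $(\mathrm F_n)$ for all $n$, and Step 1 gives stability. ∎

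## F Proof of Theorem 3.5

**Upper bound.** Choose $\rho'>\rho>\sqrt\chi$, both close enough to $\sqrt\chi$ that $\rho'^{\,2T}\le m^{\alpha+\varepsilon/2}$ and $\rho'^{\,T}\le m^{1/4-c}$. This is possible because $\alpha<1/2$. By Lemma D.1, all words of length $T$ are $\rho$-stable. For $\mathbf w$ in the ball, Lemma B.2(b) and (1) give $\|z^t(\mathbf w)-z^t\|\le KR\rho'^{\,t}$.

The vector $e^t$ of Taylor remainders satisfies

$$e^{t+1}=AD_te^t+Ar^t+\Delta A\,(h^t(\mathbf w)-h^t),\qquad\|r^t\|_1\le B\|z^t(\mathbf w)-z^t\|^2.$$

Use the entrywise response bound for $r^t$ and the spectral bound for the last term. This gives $\|e^T\|_\infty\le KR^2\rho'^{\,2T}/\sqrt m$, as required.

**Lower bound.** For both parts it suffices to prove that

$$\mathcal R_o(x,R)\ge\frac{\min(\chi^T,m)}{K\sqrt m}\quad\text{with probability }1-O(1/\Lambda).\tag{10}$$

Let $n=T-1$. We use only perturbations $U\mapsto U+\theta x_1^\top$, with $\theta\in\mathbb R^{\mathcal V}$. Let $J$ be the Jacobian of $(h^n_u)_{u\in\mathcal S_o}$ in $\theta$ at zero.

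*The Jacobian grows.* Take an independent $\gamma\sim\mathcal N(0,I_N)$. The derivative of $z^t$ in direction $\gamma$ satisfies

$$y^1=\gamma,\qquad y^{t+1}=AD_ty^t+\langle x_1,x_{t+1}\rangle\gamma.$$

First query $h^1,\dots,h^n$. Then reveal $\gamma$, and query $D_1y^1,D_2y^2,\dots$ in turn. Let $\tau_t$ be the minimum over $v$ of the $\|\cdot\|_v$-distance from $D_ty^t$ to the span of the earlier queries. Put $\tau_0=1$.

Just before $y^t$ is revealed, both $D_t$ and that span are known. By Lemma H.1, the coordinates of $y^t$ are then independent Gaussians with standard deviations at least $\tau_{t-1}$. The distance in question is a seminorm of $y^t$. By Anderson's inequality, it stochastically dominates $\tau_{t-1}$ times the same seminorm of a standard Gaussian vector.

That seminorm is $B/\sqrt m$-Lipschitz, and its second moment is at least $\|\sigma'(z^t)\|_v^2-2nB^2/m$. By Lemmas C.2 and H.2, $\|\sigma'(z^t)\|_v^2=\chi_t+O(m^{-1/3+o(1)})$. Gaussian concentration gives, w.o.p.,

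$$\tau_t^2\ge(\chi_t-m^{-1/4})\,\tau_{t-1}^2.$$

The numbers $\chi_t$ are positive and converge geometrically to $\chi$. Hence $\tau_n^2\ge c\chi^n$, and so $\|J\gamma\|^2\ge cm_o\chi^n$. Since $\|J\gamma\|\le K\|J\|_F$ w.o.p., the rows of $J$ have mean squared norm at least $r^2:=\chi^T/K$.

*Many neurons saturate.* Let $a=(W_{ou})_{u\in\mathcal S_o}$. Because $o$ is a readout, $a$ is independent of the functions computed by the other neurons. Put

$$k=\big\lfloor\min\big(m,\;R^2r^2/(9B^2\Lambda^4)\big)\big\rfloor,$$

and let $I$ index the $k$ largest rows of $J$. Then $\|J_I\|_F\ge r\sqrt k$. With probability $1-O(1/\Lambda)$,

$$\|J_I^\top a_I\|\ge r\sqrt k/\Lambda,\qquad\|a_I\|_1\le\Lambda k.$$

The second bound is Markov's inequality. For the first, use $\mathbb E\exp(-s\sum_i\lambda_iG_i^2)\le(1+2s)^{-1/2}$ with $s=\Lambda^2$. This holds for independent standard Gaussians $G_i$ and any weights $\lambda_i\ge0$ with sum one.

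Choose $\theta=RJ_I^\top a_I/\|J_I^\top a_I\|$, and put $\varrho=h^n(\theta)-h^n(0)-J\theta$ on $\mathcal S_o$. The Taylor remainder of $f_o$ at this point is $a^\top\varrho/\sqrt{m_o}$. Since the activations are bounded,

$$|a_I^\top\varrho_I|\ge Rr\sqrt k/\Lambda-2B\Lambda k\ge k.$$

Given all other weights, $\sum_{u\notin I}a_u\varrho_u$ is a centered Gaussian. Whatever its variance, it lies within $|b|/\Lambda$ of a given number $b\ne0$ with probability $O(1/\Lambda)$. So $|a^\top\varrho|\ge k/\Lambda$ with probability $1-O(1/\Lambda)$. This proves (10). ∎

## G Proof of Proposition 4.1 and Corollary 4.2

By Lemma B.1, keeping only the last $\lfloor\Lambda^2\rfloor$ letters of each word changes the relevant states by $o(1)$. So we may assume that the lengths are at most $\Lambda^2$.

For a fixed number of words, let $\Gamma_v$ be the Gram matrix of their final activations in $\langle\cdot,\cdot\rangle_v$. Let $\Sigma_v$ be the Gram matrix of their previous activations in $\langle\cdot,\cdot\rangle_v$, plus the Gram matrix of their last letters.

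Silence a random set $S$ as in Appendix E. Stability gives the first bound in (8) for each word. The three replacements in the proof of (9), applied to the bounded Lipschitz function $\sigma(a)\sigma(a')$, give

$$\Gamma_v=\frac1{|S|}\sum_{u\in S}\mathbb E\,\sigma(Y_u)\sigma(Y_u)^\top+o(1).$$

Here $Y_u$ is a centered Gaussian vector with covariance $\Sigma_u+o(1)$. By Lemma H.3, we obtain the following implication. If every $2\times2$ principal submatrix of every $\Sigma_u$ is at least $cI$, then every $\Gamma_v$ is at least $c'I$, for a constant $c'>0$.

Take two training words, and cut them just after the position at which they differ. Then $\Sigma_u\succeq\delta I$. Restore the letters one at a time. The new $\Sigma_u$ dominates the old $\Gamma_u$, so a constant lower bound survives each step. After at most $k-1$ steps, we reach the training words without their last letters.

Apply the implication once more, to all $n$ of these words. It gives $\Gamma_o\succeq\lambda I$. Since $o$ is a readout, $\Gamma_o$ is the Gram matrix of the gradients in the incoming weights of $o$. This proves the proposition.

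For the corollary, put $J_0=J(\mathbf w_0)$, and let $r_j$ be the residual after $j$ steps. Theorem 3.3 gives $\|J_0\|\le K$, and Lemma H.1(c) with the truncation above gives $\|r_0\|\le K$. Put $R=1+4\|J_0\|\|r_0\|/\lambda\le K$. In this ball, $\|J-J_0\|\le K/\sqrt m$.

For a step inside the ball, $r_{j+1}=(I-\eta\bar J_jJ(\mathbf w_j)^\top)r_j$, where $\bar J_j$ is the average Jacobian along the step. If $\eta\le\|J_0\|^{-2}$, this gives $\|r_{j+1}\|\le(1-\eta\lambda/2)\|r_j\|$. By induction, the total length of the steps, including the next one, is at most $2\eta\|J_0\|\sum_j\|r_j\|<R$. So the iterates never leave the ball. ∎

## H Useful lemmas and their proofs

Let $\mathcal F_0$ be a $\sigma$-field independent of $W$. Vectors $y^1,\dots,y^k\in\mathbb R^{\mathcal V}$, with $k\le\Lambda^3$, are *queries* if each $y^j$ is determined by $\mathcal F_0$ and $Ay^1,\dots,Ay^{j-1}$. For each $v$, orthonormalize their restrictions to $\mathcal S_v$ in $\langle\cdot,\cdot\rangle_v$ to obtain $e^{v,1},\dots,e^{v,k}$. If a query adds no new direction, choose one by a fixed measurable rule. Put $g_{v,j}=(Ae^{v,j})_v$.

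**Lemma H.1 (Conditioning, after [14, 15]).**

*(a) The $g_{v,j}$ are independent standard Gaussians, independent of $\mathcal F_0$.*

*(b) Given $\mathcal F_0$ and the $g_{v,j}$, we have $A=\hat A+\tilde A$, where $\hat A_{vu}=P_{vu}\sum_jg_{v,j}e_u^{v,j}$. The rows of $\tilde A$ are independent centered Gaussians. Row $v$ has covariance $\Pi_v/m_v$, where $\Pi_v$ is an orthogonal projection onto a subspace of $\mathbb R^{\mathcal S_v}$.*

*(c) W.o.p., $|(Ay)_v|\le K\|y\|_v$ for all $v$ and all $y$ in the span of the queries.*

*Proof.* We use induction on $j$. After $j-1$ queries, the components of each row $W_v$ along $j-1$ orthonormal directions are known. The orthogonal components are independent standard Gaussians. The next direction $e^{v,j}/\sqrt{m_v}$ is a known unit vector in the orthogonal complement. Revealing the component along it preserves this description, which proves (a) and (b).

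For $y$ in the span, $(Ay)_v=\sum_jg_{v,j}\langle e^{v,j},y\rangle_v$. Since $\|g_v\|\le K$ w.o.p., Cauchy–Schwarz gives (c). ∎

**Lemma H.2 (Averaging).** *Let $\zeta_u$ be independent and centered, with sub-Gaussian norms at most $m^{o(1)}$. Fix $p\ge2$. W.o.p., $\|A\|\le K$ and*

$$\|P\zeta\|_\infty+\|P^\top\zeta\|_\infty+\|P\operatorname{diag}(\zeta)P\|\le m^{-1/2+o(1)},\qquad\|P\operatorname{diag}(\zeta)P\|_{p\to p}\le m^{-1/p+o(1)}.$$

*Proof.* The rows and columns of $P$ have squared norm at most $\kappa/m$. Hoeffding's inequality gives the two vector bounds.

For the matrices we use [19, Theorem 4.1.1]. For fixed $N\times N$ matrices $B_i$ and independent Gaussian or Rademacher coefficients $\gamma_i$, it states that

$$\Pr\Big(\Big\|\sum_i\gamma_iB_i\Big\|\ge t\Big)\le2Ne^{-t^2/2\nu},\qquad\nu=\max\Big(\Big\|\sum_iB_iB_i^\top\Big\|,\Big\|\sum_iB_i^\top B_i\Big\|\Big).$$

For $A$ we have $\nu\le\kappa$. Next, symmetrize the sum $P\operatorname{diag}(\zeta)P=\sum_u\zeta_uP_{\cdot u}P_{u\cdot}$. Conditionally on $\zeta$, it has $\nu\le\|\zeta\|_\infty^2\|P\|^2\kappa/m$. This gives the spectral bound. The $\ell^\infty$ operator norm is at most $\|\zeta\|_\infty\le m^{o(1)}$, and Riesz–Thorin interpolation gives the last claim. ∎

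The next lemma quantifies a standard Hermite argument, used for example in [20].

**Lemma H.3.** *Let $Y\in\mathbb R^n$ be a centered Gaussian vector with variances in $[1,1+B^2]$. Suppose its off-diagonal correlations are at most $1-\delta$ in absolute value. Then*

$$\mathbb E\sigma(Y)\sigma(Y)^\top\succeq\exp(-C_\delta\log^6(2n))\,I.$$

*Proof.* The $(i,j)$ entry is $\sum_ka_k(\operatorname{Var}Y_i)\,a_k(\operatorname{Var}Y_j)\,r_{ij}^k$, where $r_{ij}$ are the correlations and $a_k(q)$ are the Hermite coefficients of $\phi=\sigma(\sqrt q\,\cdot)$. Every matrix $(r_{ij}^k)$ is positive semidefinite. By diagonal dominance, it is at least $I/2$ for $k\ge k_1=\lceil\delta^{-1}\log(2n)\rceil$. So it suffices to prove $\sum_{k\ge k_1}a_k(q)^2\ge e^{-Ck_1^6}$.

Let $\pi$ be the Hermite truncation of $\phi$ to degrees below $k_1$. Put $M=C_1k_1^3$, with $C_1$ large, and suppose that $\mathbb E(\phi(G)-\pi(G))^2\le e^{-2M^2}$. Then the root mean square of $\pi$ on $[-M,M]$ is at most $B+1$. Expanding in Legendre polynomials gives $|\pi|\le(B+1)k_1$ on this interval. Markov's inequality for polynomials then gives $|\pi'|\le(B+1)/C_1$ there. Hence

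$$\operatorname{Var}\phi(G)\le C\big(e^{-2M^2}+C_1^{-2}+\Pr(|G|>M)\big).$$

This is impossible for large $C_1$, because the variance is bounded below uniformly in $q\in[1,1+B^2]$. ∎

**Lemma H.4 (Invertibility).** *Let $X=\sum_i\gamma_iB_i$ be a real square matrix of dimension at most $m^C$, where the $\gamma_i$ are independent standard Gaussians. Put $\Psi(Y)=\mathbb EXYX^\top$ and $\Psi'(Y)=\mathbb EX^\top YX$. Suppose that*

$$\sup_{\|Y\|_F\le1}\operatorname{Var}\operatorname{tr}(XY)\le\frac Km,\qquad\|\mathbb EX^2\|\le\frac K{\sqrt m},\qquad\sum_{k\ge0}\Big(\|\Psi^k(I)\|^{1/2}+\|\Psi'^{\,k}(I)\|^{1/2}\Big)\le K.$$

*Then $\|(I-X)^{-1}\|\le4K^2$ w.o.p.*

*Proof.* We use [17, Theorem 2.1]. Let $Y=A_0+\sum_i\gamma_iA_i$ be self-adjoint of dimension $n$. Let $Y_{\rm free}=A_0\otimes1+\sum_iA_i\otimes s_i$, where the $s_i$ are free semicircular variables. Put $\varsigma^2=\|\sum_iA_i^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $Y$. Then, with probability at least $1-e^{-t^2}$, the spectrum of $Y$ lies within distance

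$$C\big(\sqrt{v\varsigma}\,\log^{3/4}n+vt\big)$$

of the spectrum of $Y_{\rm free}$.

As in [21], realize $s_i=l_i+l_i^*$ with creation operators on the full Fock space, so that $l_i^*l_j=\delta_{ij}$. Put $X_+=\sum_iB_i\otimes l_i$ and $X_-=\sum_iB_i\otimes l_i^*$. This relation gives

$$\|X_+^k\|^2=\|\Psi'^{\,k}(I)\|,\qquad\|X_-^k\|^2=\|\Psi^k(I)\|,$$

$$I-X_{\rm free}=(I-X_-)(I-X_+)-(\mathbb EX^2)\otimes1.$$

Each of the two factors has an inverse of norm at most $K$. So $I-X_{\rm free}$ has an inverse of norm at most $2K^2$.

Apply the quoted theorem to the self-adjoint dilation of $I-X$, with $t=\Lambda^2$. The spectral error is at most $m^{-1/4+o(1)}$. Hence the smallest singular value of $I-X$ is at least $1/(4K^2)$ w.o.p. ∎
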